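# A Quasi-Analytic Criterion for the Convergence of Optimum Gradient and Restarted Lanczos Methods for a Semibounded Operator

Claude

*Autonomous unpublished manuscript*

Let $A$ be a self-adjoint operator that is bounded below, and $x^0$ a vector in the domain of all its powers. We study the optimum gradient method for the Rayleigh quotient and, more generally, the Lanczos method restarted every $s$ steps with $l$ Ritz vectors retained. Arithmetic is exact, and the $l$ lowest spectral points present in $x^0$ are assumed isolated. For a positive nondecreasing sequence $m_j$, these methods converge for all pairs with $|A^nx^0|\le m_1\cdots m_n|x^0|$ if and only if $\sum 1/m_j=\infty$. For the quartic oscillator with a Gaussian initial vector they stall for every $s$ and $l$, although the unrestarted method converges. For $l=1$ and an initial Rayleigh quotient in the lower half of the spectral gap, the worst-case error exponent under a growth condition of the same kind is determined up to absolute constants.

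## I. Introduction

The Rayleigh quotient of a symmetric operator $A$ is

$$\mu(x)=\frac{(Ax,x)}{(x,x)},$$

and its gradient is a multiple of $\xi=Ax-\mu x$. Hestenes and Karush¹ studied the iteration $\bar x=x-\alpha\xi$ for a matrix, with $\alpha$ either fixed or chosen to minimize $\mu(\bar x)$. Their fixed $\alpha$ is less than $2/M$, where $M$ is the spread of the spectrum. They observed that the optimum $\alpha$ can be computed without knowing $M$, and they left the relative merits of the two choices open.

We ask whether the optimum method needs $M$ to be finite at all, and what governs its speed when $M$ does not. The question arises for every differential operator, and for every family of matrices approximating one.

We treat a wider family of methods. Let $\mathcal K_n(x)$ be the span of $x,Ax,\dots,A^{n-1}x$, and fix integers $l$ and $s$. Given $x^{k-1}$, let $\theta^k_1<\dots<\theta^k_{l+s}$ be the Ritz values of $A$ on $\mathcal K_{l+s}(x^{k-1})$, and form

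$$x^k=\text{const}\cdot(A-\theta^k_{l+1})\cdots(A-\theta^k_{l+s})\,x^{k-1}.\tag{1}$$

For $l=1$, the vector $x^k$ minimizes $\mu$ on $\mathcal K_{s+1}(x^{k-1})$. This is the method of optimum $\alpha$ when $s=1$, and Karush's extension² of it when $s>1$. For general $l$ it is the implicitly restarted Lanczos method with exact shifts, or thick-restart Lanczos method.³

Suppose that the $l$ lowest spectral points present in $x^0$ are isolated. We prove in section IV that the iteration finds them, together with their eigenvectors, whenever $x^0$ is *quasi-analytic*,⁴ that is,

$$\sum_{n\ge1}|A^nx^0|^{-1/n}=\infty .\tag{2}$$

In section VI we show that no weaker bound of the form $|A^nx^0|\le m_1\cdots m_n|x^0|$, with $m_j$ nondecreasing, is sufficient. The failure occurs in familiar problems. Let $A=-\Delta+W$, where $W$ is a polynomial of degree greater than two that tends to $+\infty$, and let $x^0$ be a polynomial times $e^{-|u|^2/2}$. Then, whatever $l$ and $s$ may be, every retained Ritz vector tends to a vector that is not an eigenvector.

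Sections VII and VIII give a quantitative form of the criterion for $l=1$. Let the least eigenvalue be $0$, the gap at least $1$, and $\mu(x^0)\le\frac12$. Let the growth bound hold in the seminorm $(Ax,x)^{1/2}$, with $m_1\ge2$. Then the worst value of $\mu(x^K)/\mu(x^0)$ lies between $ce^{-CS_K}$ and $Ce^{-cS_K}$, where $c,C$ are absolute constants and

$$S_K=\sum_{j=1}^{sK}\min\Big(\frac{s}{m_j},\frac1{\sqrt{m_j}}\Big).\tag{3}$$

This is the Chebyshev exponent with $M$ replaced by $m_j$ at the $j$th multiplication by $A$. The lower bound is attained by finite matrices.

For bounded operators the theory goes back to Kantorovich, and sharp estimates in terms of $M$ are known.⁵ For unbounded operators, the closest work concerns methods without restarts. Kreuzer, Miller and Berger studied the Lanczos method, and Caruso and Michelangeli proved that conjugate gradients converge for quasi-analytic data.⁶ Those methods minimize over an increasing chain of subspaces, which (1) does not. Restarted iterations have also been proposed for quantum Hamiltonians,⁷ but we know of no earlier necessary and sufficient condition for their convergence, nor of a two-sided rate free of $M$.

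¹ M. R. Hestenes and W. Karush, A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix, J. Research NBS **47**, 45–61 (1951), especially section VIII.

² W. Karush, Pacific J. Math. **1**, 233–248 (1951).

³ D. C. Sorensen, SIAM J. Matrix Anal. Appl. **13**, 357–385 (1992); K. Wu and H. Simon, ibid. **22**, 602–616 (2000).

⁴ A. E. Nussbaum, Quasi-analytic vectors, Ark. Mat. **6**, 179–191 (1965). Condition (2) is Carleman's condition for the spectral measure of $x^0$.

⁵ L. V. Kantorovich, Uspekhi Mat. Nauk **3**, no. 6, 89–184 (1948); A. V. Knyazev, Soviet J. Numer. Anal. Math. Modelling **2**, 371–396 (1987); L. N. Bondarenko and P. F. Zhuk, Exact estimates for the rate of convergence of the $s$-step method of steepest descent in eigenvalue problems, Ukrainian Math. J. **49** (1997).

⁶ K. G. Kreuzer, H. G. Miller and W. A. Berger, Phys. Lett. A **81**, 429 (1981); N. A. Caruso and A. Michelangeli, arXiv:1908.10110 and arXiv:2104.08133.

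⁷ W. A. Berger, H. G. Miller, K. G. Kreuzer and R. M. Dreizler, J. Phys. A **10**, 1089 (1977), and their sequel on unbounded operators, ibid. **13**, 2645 (1980); H. Nakatsuji and E. R. Davidson, J. Chem. Phys. **115**, 2000 (2001).

## II. Properties of Orthogonal Polynomials

The facts of this section are classical.⁸ Let $\nu$ be a positive measure on $[0,\infty)$ with finite moments and more than $n$ points in its support. Let $\pi_n$ be its monic orthogonal polynomial of degree $n$, with zeros $\theta_1<\dots<\theta_n$. The separation theorem states that each of the intervals $(-\infty,\theta_1),(\theta_1,\theta_2),\dots,(\theta_{n-1},\theta_n)$ meets the support. The *Gauss measure* $\sum\omega_j\delta_{\theta_j}$ has positive weights and agrees with $\nu$ on polynomials of degree less than $2n$.

If $\nu$ is the spectral measure of a vector $x$, the $\theta_j$ are the Ritz values on $\mathcal K_n(x)$. The $j$th Ritz vector is $q(A)x$ with $q=\pi_n/(\lambda-\theta_j)$.

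For $\tau>0$ put

$$E_n(\nu,\tau)=\min\Big\{\int\frac{g^2\,d\nu}{\lambda+\tau}:\ \deg g\le n,\ g(-\tau)=1\Big\}.\tag{4}$$

The minimum is attained at $g=\pi_n/\pi_n(-\tau)$, and

$$\int\frac{F\,d\nu}{\lambda+\tau}=F(-\tau)E_n(\nu,\tau)+\sum_{j=1}^n\frac{\omega_jF(\theta_j)}{\theta_j+\tau},\qquad \deg F\le2n.\tag{5}$$

Indeed, Gauss quadrature of $(F-F(-\tau))/(\lambda+\tau)$ gives (5) with some constant in place of $E_n$. The choice $F=g^2$ identifies both the constant and the minimizer.

Let $D_n(\nu)$ be the Gram determinant of $1,\lambda,\dots,\lambda^{n-1}$, with $D_0=1$, and let $V$ denote a Vandermonde determinant. Heine's formula is

$$D_n(\nu)=\frac1{n!}\int V(u_1,\dots,u_n)^2\,d\nu(u_1)\cdots d\nu(u_n).\tag{6}$$

The determinant formula for $\pi_n$ and Gram's formula for a distance give

$$D_n((\lambda+\tau)\nu)=D_n(\nu)\prod_{j=1}^n(\theta_j+\tau),\qquad E_n(\nu,\tau)=\frac{D_{n+1}(\nu/(\lambda+\tau))}{D_n((\lambda+\tau)\nu)}.\tag{7}$$

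Orthonormalizing $x,Ax,A^2x,\dots$ represents $A$ by a Jacobi matrix $J$ with diagonal entries $\mu_1,\mu_2,\dots$ and positive off-diagonal entries $t_1,t_2,\dots$. These are the *Lanczos coefficients* of $x$. If $J_n$ is the leading block of order $n$, then $\pi_n(\lambda)=\det(\lambda-J_n)$. If $|x|=1$, then

$$t_1\cdots t_n=|\pi_n(A)x|=\operatorname{dist}(A^nx,\mathcal K_n(x)).\tag{8}$$

We shall also use Carleman's inequality, $\sum(a_1\cdots a_n)^{1/n}\le e\sum a_n$ for positive $a_n$, and the following form of the majorization inequality.

**Lemma 2.1.** *Let $f$ be convex, increasing and differentiable, let $b_1\ge\dots\ge b_K$, and let $B\ge0$. If $\sum_{i\le n}(a_i-b_i)\ge-B$ for each $n\le K$, then*

$$\sum_{i\le K}f(a_i)\ge\sum_{i\le K}f(b_i)-Bf'(b_1).$$

For the proof, sum $f(a_i)-f(b_i)\ge f'(b_i)(a_i-b_i)$ by parts. The numbers $f'(b_i)$ are nonnegative and nonincreasing.

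⁸ G. Szegő, *Orthogonal Polynomials*, chapters II and III.

## III. General Restarted Method

Let $A$ be self-adjoint and bounded below in a real Hilbert space, let $x^0$ belong to the domain of every power of $A$, and let $\sigma$ be the spectral measure of $x^0$. Let $s\ge1$. It is useful to allow $l=0$ in (1) as well as $l\ge1$. Our standing assumptions are these:

- The support of $\sigma$ has more than $l+s$ points. Otherwise the first Krylov space is invariant and the calculation ends there.
- The support begins with $l$ isolated points $\lambda_1<\dots<\lambda_l$.

We write $y_i$ for the normalized component of $x^0$ belonging to $\lambda_i$.

Adding a constant to $A$ does not alter the directions of the iterates. Nor does it affect (2), because for $|x^0|=1$ the nondecreasing sequence $|A^nx^0|^{1/n}$ changes by a bounded amount. We therefore take the least point of the support to be $0$.

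The numbers $\theta^k_{l+1},\dots,\theta^k_{l+s}$ will be called the *shifts* of step $k$. Put

$$\rho_k=\theta^k_{l+1},\qquad p_k(\lambda)=\prod_{j>l}\Big(1-\frac\lambda{\theta^k_j}\Big),\qquad w_k(\lambda)=\prod_{i\le l}(\lambda-\theta_i^k),$$

$$P_k=p_1\cdots p_k,\qquad x^k=P_k(A)x^0,\qquad \sigma_k=P_k^2\sigma .$$

For $k=0$, let $\theta^0_1,\dots,\theta^0_l$ be the Ritz values on $\mathcal K_l(x^0)$.

**Lemma 3.1.** *Each $\sigma_k$ satisfies the standing assumptions with the same $\lambda_i$, and $w_k$ is its orthogonal polynomial of degree $l$. Moreover $\lambda_i\le\theta_i^k\le\theta_i^{k-1}$ for $i\le l$.*

We use induction. The polynomial $\pi=w_kp_k$ is orthogonal, for $\sigma_{k-1}$, to all polynomials of degree less than $l+s$. If $\pi^2\sigma_{k-1}$ were carried by $l+s$ points, we could interpolate $\pi$ there by such a polynomial $q$. Then $\int\pi^2d\sigma_{k-1}=\int\pi q\,d\sigma_{k-1}=0$, which is impossible. Thus $\sigma_k$ has more than $l+s$ points of support.

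For $\deg q<l$ we have $\int w_kq\,d\sigma_k=\int\pi\,p_kq\,d\sigma_{k-1}=0$. The inequalities follow from the minimax principle. They show that all shifts exceed $\lambda_l$, so that no $\lambda_i$ is removed from the support. This completes the proof.

Let $\nu_k=\sum_{j\le l+s}\omega_j\delta_{\theta_j^k}$ be the Gauss measure of $\sigma_{k-1}$, and define

$$c_k=\frac{\omega_1\cdots\omega_l\,V(\theta_1^k,\dots,\theta_l^k)^2}{D_l(\sigma_{k-1})},\qquad a=\frac{\sigma\{\lambda_1\}\cdots\sigma\{\lambda_l\}\,V(\lambda_1,\dots,\lambda_l)^2}{D_l(\sigma)}>0 .$$

Both equal $1$ when $l=0$.

**Lemma 3.2.** *We have $c_k\le1$ and $c_1\cdots c_K\ge a$ for all $k$ and $K$, and*

$$\sum_k\frac{\theta_i^k-\lambda_i}{\rho_k}<\infty,\qquad i\le l .$$

Since $D_l(\sigma_{k-1})=D_l(\nu_k)$, eq (6) gives $c_k\le1$. The measure $p_k^2\nu_k$ has just $l$ atoms, and has the moments of $\sigma_k$ through order $2l-2$. Hence

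$$D_l(\sigma_k)=c_kD_l(\sigma_{k-1})\prod_{i\le l}p_k(\theta_i^k)^2 .$$

Also $D_l(\sigma_K)\ge aD_l(\sigma)\prod_iP_K(\lambda_i)^2$, by (6). Therefore

$$1\ge c_1\cdots c_K\ge a\prod_{k\le K}\prod_{i\le l}\frac{p_k(\lambda_i)^2}{p_k(\theta_i^k)^2}\ge a\prod_{k\le K}\prod_{i\le l}\Big(1+\frac{\theta_i^k-\lambda_i}{\rho_k}\Big)^2,$$

and the lemma follows. For $l=1$ the argument follows the growth of the coefficient of $y_1$, as does the proof of theorem 4.1 of Hestenes and Karush.

**Lemma 3.3.** *If $\sum1/\rho_k<\infty$, then $P_k$ tends locally uniformly to an entire function $P$, and $P^2\sigma$ has at least $l+1$ points of support.*

The infinite product converges, and its zeros are the shifts, which tend to infinity. None of them is a $\lambda_i$. Let $\lambda'$ be the least remaining point of the support of $\sigma$. If $\lambda'$ is isolated, the separation theorem gives $\rho_k>\lambda'$ for all $k$, so $P(\lambda')\ne0$. Otherwise there are infinitely many points of the support near $\lambda'$, and $P$ vanishes at only finitely many of them.

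**Definition.** Let $l\ge1$. The iteration *converges* if, for each $i\le l$, $\theta_i^k\to\lambda_i$ and the $i$th Ritz vector tends in direction, up to sign, to $y_i$. It *stalls* if, for each $i\le l$, $\lim\theta_i^k>\lambda_i$ and the $i$th Ritz vector tends in direction to a vector that is not an eigenvector.

**Theorem 3.1.** *Let $l\ge1$. The iteration converges if $\sum1/\rho_k=\infty$, and stalls if $\sum1/\rho_k<\infty$.*

In the first case lemma 3.2 and monotonicity give $\theta_i^k\to\lambda_i$. For the vectors we use induction on $i$. The $i$th unit Ritz vector is orthogonal to the preceding ones, so its components along $y_1,\dots,y_{i-1}$ tend to $0$. Its Rayleigh quotient tends to the isolated point $\lambda_i$, so its spectral mass above $\lambda_i$ also tends to $0$.

Consider the second case. Let $U_k\to U$ be monic polynomials of degree $l-1$ such that $u^k=U_k(A)x^k$ satisfies $\mu(u^k)\le C$. Then

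$$\int_{\lambda>R}U_k^2P_k^2\,d\sigma\le\frac CR\,|u^k|^2 .$$

Taking $R=2C$ and using local uniform convergence, we see that $|u^k|$ is bounded. The tails are therefore uniformly small, and $u^k$ converges in norm. The limit has spectral measure $U^2P^2\sigma$, which has at least two points of support by lemma 3.3. It is thus neither null nor an eigenvector. The choice $U_k=w_k/(\lambda-\theta_i^k)$ proves the statement about Ritz vectors.

Now choose

$$U_k=\prod_{j<i}(\lambda-\lambda_j)\prod_{i<j\le l}(\lambda-\theta_j^k).$$

Then $u^k$ is a combination of the first $i$ Ritz vectors, so $\mu(u^k)\le\theta_i^k$. By Fatou's lemma, $\lim\theta_i^k$ is at least the mean of $U^2P^2\sigma$. This measure is carried by $[\lambda_i,\infty)$ and has at least two points of support. Its mean therefore exceeds $\lambda_i$, as required.

## IV. Convergence for Quasi-Analytic Vectors

When $A$ is bounded the shifts are bounded, and theorem 3.1 gives convergence at once. When $A$ is unbounded, each step amplifies the distant part of the spectrum, and this drives the later shifts upward. We estimate the effect at those steps for which $\rho_k$ is the largest so far.

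**Theorem 4.1.** *Under the standing assumptions, let $x^0$ satisfy (2). Then $\sum1/\rho_k=\infty$. In particular, the iteration converges if $l\ge1$.*

Let $|x^0|=1$ and $M_n=|A^nx^0|$, and suppose that $\sum1/\rho_k<\infty$. Call a polynomial normalized if the absolute values of its coefficients have sum $1$. By lemma 3.3 there are $b,c>0$ such that

$$\int_{[0,b]}q^2\,d\sigma_{k-1}\ge c$$

for all large $k$ and all normalized $q$ of degree at most $l$.

Given $n$, choose $k\le n$ with $\rho_k=\max(\rho_1,\dots,\rho_n)$. If $n$ is large, then $k$ is large and $\rho_k\ge b+1$. By the minimax principle, $\rho_k$ does not exceed the maximum of $\mu$ on $\mathcal K_{l+1}(x^{k-1})$. Hence $\int(\lambda-\rho_k)q^2d\sigma_{k-1}\ge0$ for some normalized $q$ of degree at most $l$. It follows that

$$c\le\int_{\lambda>\rho_k}\lambda^{2l+2}P_{k-1}^2\,d\sigma .$$

For $\lambda>\rho_k$ and $i\le n$ we have $\lambda/\rho_i\ge1$ and $|p_i(\lambda)|\le(\lambda/\rho_i)^s$. Thus $|P_{k-1}(\lambda)|\le\prod_{i\le n}(\lambda/\rho_i)^s$, and

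$$c\,(\rho_1\cdots\rho_n)^{2s}\le M_{sn+l+1}^2\qquad\text{for all large }n.$$

The ratios $m_j=M_j/M_{j-1}$ are nondecreasing, by the Schwarz inequality. Hence $M_{sn+l+1}\le M_{l+1}m_{sn+l+1}^{sn}$, and so $(\rho_1\cdots\rho_n)^{1/n}\le Cm_{sn+l+1}$. Carleman's inequality gives $\sum_n1/m_{sn+l+1}<\infty$, and monotonicity gives $\sum1/m_j<\infty$. A second use of Carleman's inequality yields $\sum M_n^{-1/n}<\infty$, contrary to (2).

## V. Lower Bounds for the Shifts

To prove that the iteration stalls we must exclude even occasional small shifts. We shall show that a small shift at step $K$ forces a certain quantity to have fallen rapidly at every earlier step. The total fall, however, cannot exceed that of the unrestarted process.

Fix $\tau>0$. Let a circumflex denote division of a polynomial by its value at $-\tau$, and put

$$v_k=\int\frac{\hat w_k^2\hat P_k^2\,d\sigma}{\lambda+\tau},\qquad r_k=\frac{v_k}{v_{k-1}} .$$

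By (4) and lemma 3.1,

$$v_k=\frac{E_l(\sigma_k,\tau)}{P_k(-\tau)^2}=\frac{E_{l+s}(\sigma_{k-1},\tau)}{P_{k-1}(-\tau)^2},\qquad r_k=\frac{E_{l+s}(\sigma_{k-1},\tau)}{E_l(\sigma_{k-1},\tau)},\tag{9}$$

$$v_k\ge E_{l+sk}(\sigma,\tau),\qquad v_0\le E_0(\sigma,\tau).\tag{10}$$

**Lemma 5.1.** *For $1\le j\le s$,*

$$\frac1{r_k}\ge1+\Big(\frac{\tau}{\theta^k_{l+j}}\Big)^{2j-1}.$$

We apply (5) to $\sigma_{k-1}$ with $n=l+s$, and omit the superscript $k$. Let $g=\hat w_{k-1}$. The choice $F=g^2$ gives

$$E_l-E_{l+s}=\sum_i\frac{\omega_ig(\theta_i)^2}{\theta_i+\tau}.$$

Next take

$$F=\lambda^{2j-1}g^2\prod_{i>l+j}\Big(\frac{\theta_i-\lambda}{\theta_i+\tau}\Big)^2 .$$

This polynomial has degree $2n-1$ and is nonnegative on $[0,\infty)$. Also $F(-\tau)=-\tau^{2j-1}$, and $F(\theta_i)\le\theta_{l+j}^{2j-1}g(\theta_i)^2$ at every node. Hence $\tau^{2j-1}E_{l+s}\le\theta_{l+j}^{2j-1}(E_l-E_{l+s})$, which is the assertion.

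For $l=0$ the next lemma is the known monotonicity of the reduction factors of restarted conjugate gradients.⁹ For $l\ge1$ a loss occurs at each step, but the product of all the losses is bounded.

**Lemma 5.2.** *If $k\le K$, then $r_k\le\kappa r_K$, where*

$$\kappa=\frac1a\prod_{i\le l}\frac{\theta_i^0+\tau}{\lambda_i+\tau}.$$

*In particular $\kappa=1$ when $l=0$.*

Apply (5) to $\sigma_{k-1}$ with $n=l+s$ and $F=\hat w_k\hat p_k\hat w_{k+1}\hat p_{k+1}$. Since $F$ vanishes at the nodes,

$$v_k=\int\frac{(\hat w_k\hat P_{k-1})(\hat w_{k+1}\hat P_{k+1})\,d\sigma}{\lambda+\tau}.$$

The Schwarz inequality gives $r_k\le\eta_kr_{k+1}$, where

$$\eta_k=\frac1{E_l(\sigma_{k-1},\tau)}\int\frac{\hat w_k^2\,d\sigma_{k-1}}{\lambda+\tau}.$$

By (5) again, $\eta_k=(E+X)/(E+Y)$, with

$$E=E_{l+s}(\sigma_{k-1},\tau),\qquad X=\int\frac{\hat w_k^2\,d\nu_k}{\lambda+\tau},\qquad Y=E_l(\nu_k,\tau)\le X .$$

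Thus $\eta_k\le X/Y$.

In formula (6) for $D_{l+1}(\nu_k/(\lambda+\tau))$, retain only the sets of nodes that include $\theta_1^k,\dots,\theta_l^k$. This gives

$$D_{l+1}\Big(\frac{\nu_k}{\lambda+\tau}\Big)\ge c_kD_l(\sigma_{k-1})\,X\prod_{i\le l}(\theta_i^k+\tau).$$

By Gauss quadrature and (7), $D_l((\lambda+\tau)\nu_k)=D_l(\sigma_{k-1})\prod_{i\le l}(\theta_i^{k-1}+\tau)$. The quotient of these two determinants is $Y$. Consequently

$$\eta_k\le\frac1{c_k}\prod_{i\le l}\frac{\theta_i^{k-1}+\tau}{\theta_i^k+\tau}.$$

Each right side is at least $1$, and by lemmas 3.1 and 3.2 their product over all $k$ is at most $\kappa$. This completes the proof.

**Theorem 5.1.** *Let $\sigma$ have infinite support with least point $0$, and let $\mu_j,t_j$ be the Lanczos coefficients of $x^0$. Suppose there are a constant $C$ and numbers $\tau_N>0$ with $\sum1/\tau_N<\infty$ such that*

$$\prod_{j=1}^{N+1}(\mu_j+\tau_N)\le C^N\tau_N\,t_1\cdots t_N,\qquad N=1,2,\dots.\tag{11}$$

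*Then $\sum1/\rho_k<\infty$ for all $l\ge0$ and $s\ge1$ for which the standing assumptions hold.*

Let $|x^0|=1$, so that $v_0\le1/\tau$, and put $N=l+sK$. Lemma 5.1 gives $\rho_K\ge\tau r_K$. Lemma 5.2 and (10) give $(\kappa r_K)^K\ge v_K/v_0\ge\tau E_N(\sigma,\tau)$. Hence

$$\rho_K\ge\frac\tau\kappa\,\big(\tau E_N(\sigma,\tau)\big)^{1/K}.\tag{12}$$

The measure $\pi_N^2\sigma$ has mass $(t_1\cdots t_N)^2$ and mean $\mu_{N+1}\ge0$. Hadamard's inequality gives $|\pi_N(-\tau)|\le\prod_{j\le N}(\mu_j+\tau)$. Therefore, by Jensen's inequality,

$$\tau E_N(\sigma,\tau)\ge\frac{\tau}{\mu_{N+1}+\tau}\prod_{j\le N}\frac{t_j^2}{(\mu_j+\tau)^2}\ge\Bigg(\frac{\tau\,t_1\cdots t_N}{\prod_{j\le N+1}(\mu_j+\tau)}\Bigg)^2 .$$

For $\tau=\tau_N$ this is at least $C^{-2N}$. Since $\tau_N\to\infty$, the factors $\kappa$ are bounded, and so is $N/K$. Thus (12) gives $\rho_K\ge c\,\tau_{l+sK}$ with $c>0$, and the theorem follows.

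⁹ The use of the Schwarz inequality across two steps goes back to H. Akaike, Ann. Inst. Statist. Math. **11**, 1–16 (1959), and G. E. Forsythe, Numer. Math. **11**, 57–76 (1968). Forsythe also has the persistence of the support in lemma 3.1 for $l=0$. For the asymptotic behavior with $l=1$ and bounded $A$, see P. F. Zhuk, Mat. Sb. **184**, no. 12, 87–122 (1993).

## VI. Failure of Convergence

We first obtain a criterion for an individual vector with regular Lanczos coefficients.

**Theorem 6.1.** *Let $l\ge1$, let the standing assumptions hold with infinite support, and suppose that $|\mu_j|+|\mu_{j+1}|\le Ct_j$ for all $j$. If $\sum1/t_j<\infty$, the iteration stalls. If the $t_j$ are nondecreasing and $\sum1/t_j=\infty$, it converges.*

In either case $\inf t_j>0$, so the hypothesis survives the translation of $A$. We may take $C\ge1$. Suppose $\sum1/t_j<\infty$, and define

$$\tau_N^{-1/2}=\frac1N\sum_{j\le N}t_j^{-1/2}.$$

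Hardy's inequality gives $\sum1/\tau_N\le4\sum1/t_j$. Since $\log(1+u)\le\sqrt u$,

$$\prod_{j\le N}\frac{\mu_j+\tau_N}{t_j}\le C^N\exp\sum_{j\le N}\sqrt{\tau_N/t_j}=(Ce)^N .$$

Since $J$ is nonnegative, $t_j^2\le\mu_j\mu_{j+1}\le C^2t_{j-1}t_j$. Thus $t_N$, and with it $(\mu_{N+1}+\tau_N)/\tau_N$, grows at most geometrically. This verifies (11), and theorems 5.1 and 3.1 apply.

If the $t_j$ are nondecreasing, then $|Af|\le(C+2)t_n|f|$ on $\mathcal K_n(x^0)$. For $|x^0|=1$ this gives $|A^nx^0|^{1/n}\le(C+2)t_n$, and the second statement follows from theorem 4.1.

We can now prove the principal qualitative result.

**Theorem 6.2.** *Let $0<m_1\le m_2\le\cdots$ and $l,s\ge1$. The iteration converges for every pair $A,x^0$ that satisfies the standing assumptions and*

$$|A^nx^0|\le m_1\cdots m_n|x^0|,\qquad n=1,2,\dots,\tag{13}$$

*if and only if $\sum1/m_j=\infty$. If the sum is finite, there is one such pair, with compact resolvent, for which the iteration stalls for all $l$ and $s$, while the Ritz values of the unrestarted Lanczos method converge to the eigenvalues.*

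If the sum is infinite, (13) implies (2), and we use theorem 4.1. If it is finite, put

$$t_j=\tfrac16\min_{i\le j}2^{j-i}m_i,\qquad\mu_j=4t_j .$$

Then $t_j\le t_{j+1}\le2t_j$, $6t_j\le m_j$, and $\sum1/t_j\le12\sum1/m_j$. Let $A$ be the Jacobi matrix with these entries, acting in $\ell^2$, and let $x^0$ be the first coordinate vector.

If $A_0$ is the diagonal part of $A$, then $|(A-A_0)f|\le\frac12|A_0f|$. By the Kato–Rellich theorem, $A$ is self-adjoint on the domain of $A_0$, is bounded below, and has the finite sequences as a core. Its resolvent is compact because $t_j\to\infty$. The core property and the minimax principle give the convergence of the unrestarted Ritz values.

On $\mathcal K_n(x^0)$ we have $|Af|\le6t_n|f|$, which gives (13). Finally $\mu_j+\mu_{j+1}\le12t_j$, so the iteration stalls by theorem 6.1.

**Theorem 6.3.** *Let $A=-\Delta+W$ in $L^2(\mathbb R^d)$, where $W$ is a real polynomial of degree $2\gamma$ and $W(u)\to+\infty$ as $|u|\to\infty$. Let $x^0=Q(u)e^{-|u|^2/2}$ with $Q$ a nonzero real polynomial, and let $l,s\ge1$. If $\gamma=1$ and $x^0$ has more than $l+s$ spectral components, the iteration converges. If $\gamma\ge2$, it stalls.*

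Such an operator is essentially self-adjoint on the Schwartz functions, is bounded below, and has compact resolvent.¹⁰ Translation changes only the constant term of $W$. Take $|x^0|=1$.

Let $\mathcal F_n$ consist of the polynomials of degree at most $n$ multiplied by $e^{-|u|^2/2}$. By the recurrence formulas for Hermite functions, $u_i$ and $\partial/\partial u_i$ map $\mathcal F_n$ into $\mathcal F_{n+1}$ with norm at most $\sqrt{2(n+1)}$. Hence $A$ maps $\mathcal F_n$ into $\mathcal F_{n+2\gamma}$ with norm $O((n+1)^\gamma)$, and

$$|(A+\tau)^nx^0|\le(Cn^\gamma+\tau)^n,\qquad\tau\ge0.\tag{14}$$

For $\gamma=1$ this implies (2).

Let $\gamma\ge2$, and let $W_*$ and $Q_*$ be the leading homogeneous parts of $W$ and $Q$. The Laplacian raises the degree of the polynomial factor by only two. The polynomial factor of $A^Nx^0$ therefore has degree $n=2\gamma N+\deg Q$ and leading part $W_*^NQ_*$, while $\mathcal K_N(x^0)\subset\mathcal F_{n-1}$.

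Fix a unit vector $\zeta$ with $W_*(\zeta)Q_*(\zeta)\ne0$, and put $\phi=H_n(\zeta\cdot u)e^{-|u|^2/2}$, where $H_n$ is the Hermite polynomial. Rodrigues' formula and $n$ integrations by parts show that $\phi$ is orthogonal to $\mathcal F_{n-1}$ and that

$$|\phi|^2=\pi^{d/2}2^nn!,\qquad(A^Nx^0,\phi)=\pi^{d/2}n!\,W_*(\zeta)^NQ_*(\zeta).$$

It follows that $\sigma$ has infinite support. By (8), with $\tau_N=N^\gamma$ and some $c>0$,

$$t_1\cdots t_N\ge|(A^Nx^0,\phi)|/|\phi|\ge(c\tau_N)^N.\tag{15}$$

All entries of $J+\tau_N$ are nonnegative. The $(N+1,1)$ entry of $(J+\tau_N)^{2N+1}$ is a sum over paths, one of which climbs from $1$ to $N+1$ and pauses once at each index. Hence, by (14),

$$t_1\cdots t_N\prod_{j\le N+1}(\mu_j+\tau_N)\le(C'\tau_N)^{2N+1}.$$

Together with (15), this gives (11). Since $\sum N^{-\gamma}<\infty$, the iteration stalls.

For $\gamma=2$ the failure is caused by restarting alone. By (14), every polynomial multiple $x$ of the Gaussian then satisfies $\sum|A^nx|^{-1/(2n)}=\infty$. A semibounded symmetric operator with a total set of such vectors is essentially self-adjoint.¹¹ Apply this to $A$ on the span of the $A^nx^0$, in the closure of that span. The minimax principle then shows that the $i$th Ritz value on $\mathcal K_n(x^0)$ tends to $\lambda_i$.

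The case $l=0$ gives the corresponding result for linear equations.

**Corollary.** *Let $B$ be self-adjoint with a positive lower bound. Apply conjugate gradients, restarted every $s$ steps, to $Bu=b$, with an initial residual $x^0$ in the domain of all powers of $B$. The energy norm of the error tends to $0$ if $x^0$ is quasi-analytic. It has a positive limit if $B,x^0$ is, up to translation, one of the stalling pairs of theorems 6.1 to 6.3.*

We may disregard finite termination. Let $\tau$ be the least spectral point of $B$ present in $x^0$, and take $A=B-\tau$, $l=0$. By (4), the residual after $k$ cycles is $\hat P_k(A)x^0$, and the squared energy norm of the error is $v_k$. If $\sum1/\rho_k=\infty$, lemma 5.1 gives $v_k\to0$. If the sum is finite, lemma 3.3 and Fatou's lemma give $\lim v_k>0$. Theorems 4.1 and 5.1 complete the proof.

¹⁰ M. Reed and B. Simon, *Methods of Modern Mathematical Physics*, theorems X.28 and XIII.67. The Kato–Rellich theorem is theorem X.12.

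¹¹ A. E. Nussbaum, Studia Math. **33**, 305–309 (1969); D. Masson and W. K. McClary, J. Functional Analysis **10**, 19–32 (1972).

## VII. Rate of Convergence

We now take $l=1$ and write $\mu^k=\mu(x^k)=\theta_1^k$. Fix $2\le m_1\le m_2\le\cdots$. Call a pair $A,x^0$ *admissible* if the spectrum of $A$ lies in $\{0\}\cup[1,\infty)$, if $0<\mu^0\le\frac12$, and if

$$(A^{2n+1}x^0,x^0)\le(m_1\cdots m_n)^2(Ax^0,x^0),\qquad n=1,2,\dots.\tag{16}$$

Any other least eigenvalue and gap are reduced to these by translation and scaling.

**Theorem 7.1.** *There are absolute constants $c,C>0$ such that the following hold for all $s,K\ge1$ and all such sequences $m_j$, with $S_K$ given by (3).*

*(a) Every admissible pair satisfies $\mu^K\le Ce^{-cS_K}\mu^0$.*

*(b) Some admissible pair, with $A$ a matrix of order $sK+2$, satisfies $\mu^K\ge ce^{-CS_K}\mu^0$.*

We prove (a) here and (b) in the next section. If $\sigma$ has at most $s+1$ points of support, then $\mu^1=0$. We may therefore make the standing assumptions, and we take $|x^0|=1$.

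Let $\bar\sigma_k$ be $\sigma_k$ normalized to mass $1$. Since $\mu^k\le\frac12$, we have $\bar\sigma_k\{0\}\ge\frac12$. Define $\beta_k>0$ and $R_k$ by

$$\cosh^2\beta_k=\frac{\mu^{k-1}}{\mu^k},\qquad R_k=\frac{s^2}{\beta_k^2}.$$

One may regard $R_k$ as the spread that would account for the reduction observed at step $k$. Below, $T_n$ is the Chebyshev polynomial.

**Lemma 7.1.** *If $\lambda\ge R_k/16$, then $|p_k(\lambda)|\le(128\lambda/R_k)^s$.*

Let $\theta_i,\omega_i$ be the $s+1$ Gauss nodes and weights of $\bar\sigma_{k-1}$. Then $\theta_1\le\frac12$ and $\theta_2>1$. Since $\sum\omega_i\theta_i\le\frac12$, we have $\omega_1\ge\frac12$. For $1\le j\le s$ put

$$F(\lambda)=\lambda\;T_{2j-1}\Bigg(\sqrt{\frac{\lambda-1}{\theta_{j+1}-1}}\Bigg)^2\prod_{i>j+1}\Big(\frac{\theta_i-\lambda}{\theta_i-\theta_1}\Big)^2 .$$

This is a polynomial of degree $2s$, nonnegative on the spectrum. We have $F(\theta_i)\le\theta_i\le2(\theta_i-\theta_1)$ for $i\ge2$, and

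$$F(\theta_1)=-\theta_1\sinh^2\big((2j-1)\psi\big),\qquad\text{where }\sinh^2\psi=\frac{1-\theta_1}{\theta_{j+1}-1},\quad\psi>0 .$$

Gauss quadrature gives

$$\tfrac12\mu^k\sinh^2\big((2j-1)\psi\big)\le2(\mu^{k-1}-\mu^k)=2\mu^k\sinh^2\beta_k .$$

Hence $(2j-1)\psi\le2\beta_k$. Also $\psi\ge\tanh\psi\ge(2\theta_{j+1})^{-1/2}$. Thus $\theta_{j+1}\ge R_kj^2/(8s^2)$.

For $\lambda\ge R_k/16$ it follows that $|1-\lambda/\theta_{j+1}|\le16\lambda s^2/(R_kj^2)$. We multiply over $j$ and use $s^s/s!\le e^s$ and $16e^2<128$.

**Lemma 7.2.** *For $n\le K$,*

$$(R_1\cdots R_n)^s\le128^{sn}\,m_1\cdots m_{sn+1}\,(8\mu^0/\mu^K)^{1/2}.$$

Choose $k\le n$ with $R_k$ greatest. If $R_k\le32$ the inequality is immediate. Otherwise put $R=R_k/16>2$, $\beta=\beta_k$, and

$$q(\lambda)=T_s\Big(\frac{R+1-2\lambda}{R-1}\Big)\Big/T_s\Big(\frac{R+1}{R-1}\Big).$$

The denominator equals $\cosh(2s\operatorname{artanh}R^{-1/2})\ge\cosh8\beta$. Thus $q(0)=1$ and $|q|\le1/\cosh8\beta$ on $[1,R]$. For $\lambda>R$ we have $|q(\lambda)|\le(8\lambda/R)^s=(128\lambda/R_k)^s$.

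The minimum property of $\mu^k$ gives $\int(\lambda-\mu^k)q^2d\bar\sigma_{k-1}\ge0$. With $b=\bar\sigma_{k-1}\{0\}\ge\frac12$ we have

$$\int_{[1,\infty)}(\lambda-\mu^k)\,d\bar\sigma_{k-1}=\mu^k(b+\sinh^2\beta).$$

Consequently

$$\int_{\lambda>R}\lambda q^2\,d\bar\sigma_{k-1}\ge\mu^k\Big(b-\frac{b+\sinh^2\beta}{\cosh^28\beta}\Big)\ge\frac{\mu^k}4\tanh^28\beta\ge\frac{\mu^k}{4R}.$$

The last step uses $8\beta\ge2/\sqrt R$ and $R>2$.

Now $\bar\sigma_{k-1}\le2P_{k-1}^2\sigma$, because $|x^{k-1}|^2\ge\sigma\{0\}\ge\frac12$. By lemma 7.1, $|qP_{k-1}|\le\prod_{i\le n}(128\lambda/R_i)^s$ for $\lambda>R$, the factors with $i>k$ being greater than $1$. Hence

$$\mu^K\le\mu^k\le8\int_{\lambda>R}\lambda^3q^2P_{k-1}^2\,d\sigma\le\frac{8\cdot128^{2sn}}{(R_1\cdots R_n)^{2s}}\int\lambda^{2sn+3}d\sigma .$$

The lemma follows from (16).

The first $s$ terms of $S_K$ need a separate estimate, which concerns the unrestarted method.¹²

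**Lemma 7.3.** *We have $\mu^1\le8\mu^0\prod_{j\le s}\big(1+\frac12m_j^{-1/2}\big)^{-2}$.*

The probability measure $\sigma^*=\lambda\sigma/\mu^0$ is carried by $[1,\infty)$. In this proof let $J$ be its Jacobi matrix of order $s+1$, with rows numbered $0,\dots,s$ and off-diagonal entries $t_1,\dots,t_s$. Let $f_n$ be the value at $0$ of its $n$th orthonormal polynomial. Then $J\ge1$, $f_0=1$, and $(Jf)_n=0$ for $n<s$.

Put $d_n=\prod_{j\le n}(1+\frac12t_j^{-1/2})^{-1}$ and $\chi_n=d_n-d_s$. With products of vectors taken componentwise, and since $\chi_s=0$,

$$|\chi f|^2\le(J\chi f,\chi f)=-\sum_{n=1}^st_nf_{n-1}f_n(\chi_n-\chi_{n-1})^2\le\frac14\sum_{n=1}^sd_n^2|f_{n-1}f_n|\le\frac14|df|^2 .$$

Therefore $d_s|f|\ge|df|-|\chi f|\ge\frac12|df|\ge\frac12$.

The least value of $\int q^2d\sigma^*$, for $\deg q\le s$ and $q(0)=1$, is $|f|^{-2}\le4d_s^2$. Since $|q(A)x^0|^2\ge\frac12$, we obtain $\mu^1\le8\mu^0d_s^2$.

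Finally, $t_1\cdots t_n\le m_1\cdots m_n$ by (8) and (16). Lemma 2.1, applied to $\log(1+\frac12e^u)$ with $a_j=-\frac12\log t_j$, $b_j=-\frac12\log m_j$ and $B=0$, allows us to replace each $t_j$ in $d_s$ by $m_j$. This proves the lemma.

We turn to the proof of (a). Let

$$L=\log\frac{\mu^0}{\mu^K}=\sum_{k\le K}2\log\cosh\beta_k,\qquad\tilde\beta_k=\frac{s}{\sqrt{128\,m_{sk+1}}}.$$

Since $m_2\cdots m_{sn+1}\le\prod_{k\le n}m_{sk+1}^s$, lemma 7.2 gives, for $n\le K$,

$$\sum_{k\le n}(\log\beta_k-\log\tilde\beta_k)\ge-B,\qquad B=\frac1{2s}\Big(\log m_1+\frac{L+\log8}2\Big).$$

Apply lemma 2.1 to $f(u)=2\log\cosh e^u$. Here $f'(\log\tilde\beta_1)\le2s/\sqrt{128m_1}$, so that $Bf'(\log\tilde\beta_1)\le L+1$. We obtain

$$2L+1\ge\sum_{k\le K}2\log\cosh\tilde\beta_k\ge c\sum_{k\le K}\min(\tilde\beta_k^2,\tilde\beta_k)\ge c'\sum_{j=s+1}^{s(K+1)}\min\Big(\frac s{m_j},\frac1{\sqrt{m_j}}\Big).$$

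Lemma 7.3 gives $L+\log8\ge c\sum_{j\le s}m_j^{-1/2}$. Adding the two inequalities proves (a).

¹² It is a quantitative form of Carleman's criterion for the Stieltjes moment problem; compare P. Henrici and P. Pfluger, Numer. Math. **9**, 120–138 (1966). The proof uses exponential weights in the manner of S. Agmon.

## VIII. Exactness of the Rate

We first construct a slow example for $l=0$, and then obtain from it an example for $l=1$. The construction uses a discrete string and its Stieltjes continued fraction.

Let $n=sK+1$, $h_{j+1}=\sqrt{8/m_j}$ for $j\ge1$, and $h_1=h_2$. The $h_j$ are nonincreasing. Give $\mathbb R^n$ the squared norm $\sum h_jf_j^2$, and let $B\ge0$ be the operator with quadratic form

$$\sum_{j<n}\frac{(f_j-f_{j+1})^2}{h_j}.$$

Let $\sigma'$ be the spectral measure of the first normalized coordinate vector. It has $n$ points of support, one of which is $0$.

In normalized coordinates $B$ is tridiagonal. By the row sums, its leading block of order $i+1$ has norm at most $4/h_{i+1}^2=m_i/2$; for $i\ge n$ this bound holds for all of $B$. Since $1+m_i/2\le m_i$,

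$$\int(1+\lambda)^{2i}d\sigma'\le(m_1\cdots m_i)^2,\qquad i=1,2,\dots.\tag{17}$$

Write $G(\tau)=\int(\lambda+\tau)^{-1}d\sigma'$.

**Lemma 8.1.** *For $1\le N<n$ and $\tau>0$,*

$$E_N(\sigma',\tau)\ge G(\tau)\exp\big(-4\sqrt\tau\,(h_1+\dots+h_N)\big).$$

By (5), $E_N=G-G_N$, where $G_N$ is the $(1,1)$ entry of the inverse of the leading block of order $N$ of $B+\tau$. Put $a_j=h_j\sqrt\tau$ and

$$\Phi_j(X)=\cfrac1{a_j+\cfrac1{a_j+X}} .$$

Define $X_j=\Phi_j(X_{j+1})$ starting from $X_n=1/a_n$, and $X_j'=\Phi_j(X'_{j+1})$ starting from $X'_{N+1}=0$. Elimination from the last row upward gives $G=h_1X_1/\sqrt\tau$ and $G_N=h_1X_1'/\sqrt\tau$.

Each $\Phi_j$ is increasing, and $a_{j+1}\le a_j$. Induction therefore gives $X_j\ge1/(1+a_j)$ and $0\le X_j'\le1$. Direct calculation shows that

$$1-\frac{X'_j}{X_j}=\Big(1-\frac{X'_{j+1}}{X_{j+1}}\Big)\frac{X_{j+1}}{(a_j+X_{j+1})(1+a_j^2+a_jX'_{j+1})}.$$

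The last factor is at least $(1+a_j+a_j^2)^{-2}\ge e^{-4a_j}$. Multiplication over $j\le N$ proves the lemma.

Put

$$H_k=h_1+\dots+h_{sk},\qquad\tau_1=H_1^{-2},\qquad g=\tau_1G(\tau_1),\qquad\sigma=\sigma'+g\delta_0 ,$$

and apply the iteration with $l=0$ to $\sigma$. The function $\tau G(\tau)$ is nondecreasing, so $E_0(\sigma,\tau)\le2G(\tau)$ for $\tau\ge\tau_1$. Also $E_N(\sigma,\tau)\ge E_N(\sigma',\tau)$. From (10) and lemma 8.1,

$$\log\frac{v_0(\tau)}{v_k(\tau)}\le\log2+4\sqrt\tau H_k\le5\sqrt\tau H_k,\qquad\tau\ge\tau_1,\quad1\le k\le K.\tag{18}$$

**Lemma 8.2.** *For this iteration, $v_K(1)\ge ce^{-CS_K}v_0(1)$ with absolute constants $c,C>0$.*

By lemma 5.2 and (18), $r_k(\tau_1)\ge r_1(\tau_1)\ge e^{-5}$. By lemma 5.1, every shift is therefore at least $e^{-5}\tau_1$.

Let $Z(y)$ be the number of shifts not exceeding $y$ in the first $K$ steps. Suppose $Z(y)>0$, and put $\tau=e^5y$, so that $\tau\ge\tau_1$. If a step has $j\ge1$ such shifts, lemma 5.1 shows that its factor $r(\tau)$ is at most $e^{-5j}$. Let $k\le K$ be the last step that has any, and let $\Lambda=\log(v_0(\tau)/v_k(\tau))$. Then $\Lambda\ge5Z(y)$. By lemma 5.2 all of $r_1,\dots,r_k$ are at most $e^{-5}$, so also $\Lambda\ge5k$.

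In the bound $\Lambda\le5\sqrt\tau\sum_{j\le sk}h_j$, the terms with $sh_j\sqrt\tau\le\frac12$ contribute at most $5k/2\le\Lambda/2$. Hence

$$Z(y)\le2\sqrt\tau\sum_{\substack{j\le sK\\ sh_j\sqrt\tau>1/2}}h_j,\qquad\tau=e^5y .$$

This holds trivially when $Z(y)=0$. Since $P_K(-1)$ is the product of $1+1/\theta$ over the shifts,

$$\log P_K(-1)=\int_0^\infty\frac{Z(y)\,dy}{y(1+y)}\le C\sum_{j\le sK}h_j\int_{c/(sh_j)^2}^\infty\frac{dy}{\sqrt y\,(1+y)}\le C'\sum_{j\le sK}\min(h_j,sh_j^2).$$

The last sum is at most $16S_K$.

The atom at $0$ gives $v_K(1)\ge g/P_K(-1)^2$, while $v_0(1)=g+G(1)$. If $\tau_1\ge1$ then $G(1)\le g$, and otherwise $G(1)\le G(\tau_1)=gH_1^2$. Thus

$$\frac{v_K(1)}{v_0(1)}\ge\frac{e^{-CS_K}}{2+H_1^2}.$$

Finally $h_j\le1/s+\min(h_j,sh_j^2)$, so $H_1\le1+16S_K$. This proves the lemma.

We now prove part (b) of theorem 7.1. Let $A=0\oplus(1+B)$, of order $sK+2$, and let $y_1$ be its unit null vector. Choose $u$ in the second summand whose spectral measure for $B$ is $(1+\lambda)^{-2}\sigma$, and put $x^0=y_1+\epsilon u$. Then

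$$\frac{(A^{2i+1}x^0,x^0)}{(Ax^0,x^0)}=\frac{g+\int(1+\lambda)^{2i-1}d\sigma'}{g+G(1)}\le\frac{\int(1+\lambda)^{2i-1}d\sigma'}{G(1)}\le\int(1+\lambda)^{2i}d\sigma' .$$

The last step uses $1/G(1)\le\int(1+\lambda)d\sigma'$ and Hölder's inequality. By (17), the pair is admissible for small $\epsilon>0$.

The iterates for $l=1$ have the form $y_1+\epsilon u_k(\epsilon)$. We claim that, as $\epsilon\to0$,

$$u_k(\epsilon)\to P_k(B)u/P_k(-1),$$

where $P_k$ belongs to the iteration of lemma 8.2. Assume this for $k-1$. Among the vectors $f=q(A)u_{k-1}(\epsilon)$ with $\deg q\le s$ and $q(0)=1$, the vector $u_k(\epsilon)$ minimizes $\mathcal Q/(1+\epsilon^2|f|^2)$, where $\mathcal Q=(Af,f)$. Since $|f|^2\le\mathcal Q$, this quotient lies between $\mathcal Q/(1+\epsilon^2\mathcal Q)$ and $\mathcal Q$. Its minimizer therefore minimizes $\mathcal Q$ to within $o(1)$.

As a form in the coefficients of $q$, $\mathcal Q$ tends to a form that is positive definite by lemma 3.1. So $q$ tends to the unique constrained minimizer of that form. By (4) this is given by $q(1+\lambda)=p_k(\lambda)/p_k(-1)$, which proves the claim.

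It follows that $\mu^K/\mu^0\to v_K(1)/v_0(1)$. Lemma 8.2, with $\epsilon$ sufficiently small, completes the proof of theorem 7.1.

## IX. Comparison of Methods

If $m_j=M$ for all $j$, condition (16) says that the spectrum present in $x^0$ lies in $[0,M]$. Then $S_K=K\min(s^2/M,\,s/\sqrt M)$, which is the order of the classical Chebyshev exponent.

If $m_j\to\infty$, the admissible class contains matrices of arbitrarily large spread, and the two methods of Hestenes and Karush behave quite differently on it. Take eigenvalues $0,1,M$ with $M>2$, and $x^0=y_1+\frac12y_2+\delta y_3$. This pair is admissible when $\delta$ is small enough. With fixed $\alpha<2/M$, each step multiplies the ratio of the coefficients of $y_2$ and $y_1$ by at least $1-2/M$, and does not increase the absolute ratio for $y_3$ and $y_1$. Letting $M\to\infty$ with $M\delta^2\to0$, we see that the supremum of $\mu^K/\mu^0$ over the class is $1$ for every $K$. For the optimum $\alpha$, the supremum tends to $0$ exactly when $\sum1/m_j=\infty$.

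The effect of the restart length is shown by the case $m_j=2j^\gamma$. The implied constants in the table depend only on $\gamma$.

| Growth | Behavior of $S_K$ as $K\to\infty$ |
|---|---|
| $0\le\gamma<1$ | of order $s\,(sK)^{1-\gamma}$ |
| $\gamma=1$ | of order $s\log K$ |
| $1<\gamma<2$ | finite limit, of order $s^{2/\gamma-1}$ |
| $\gamma=2$ | finite limit, of order $\log2s$ |
| $\gamma>2$ | finite limit, of order $1$ |

Thus for $1<\gamma\le2$ no fixed restart length guarantees convergence over the class, but the error that can be guaranteed tends to $0$ as $s$ increases. The unrestarted method is the case $K=1$, $s\to\infty$. For it, $S_1$ tends to $\sum m_j^{-1/2}$. Restarting therefore replaces the condition $\sum m_j^{-1/2}=\infty$ by $\sum m_j^{-1}=\infty$. These are the forms of Carleman's conditions for the Stieltjes and the Hamburger moment problems, respectively.

## X. Concluding Remarks

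The necessity in theorem 6.2 concerns classes of vectors. For an individual vector we have obtained a necessary and sufficient condition in terms of the initial data only under the hypotheses of theorems 6.1 and 6.3. We do not assert that the iteration stalls for every vector that fails to be quasi-analytic.

The rate in theorem 7.1 has been proved for $l=1$ and for $\mu^0$ in the lower half of the gap, and no attempt has been made to find the best constants. Throughout, $l$ and $s$ are fixed and no preconditioner is used. Rounding errors, which introduce components that need not obey (13) or (16), have not been considered.
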